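# How Far from Optimal Is Greedy Collaboration? A Polynomial Lower Bound for Cosine-Based Client Partitioning in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-silo federated learning (FL), clients can be divided into groups that train separate models. The HCCT scheme of Sun, Kountouris and Zhang merges groups greedily until a utility built from data volume and gradient cosine similarity stops increasing. We study one call of this partition step, for at most $N$ clients with equal data sizes and updates of equal norm, and measure loss as the shortfall from ideal utility. For a suitable trade-off constant in the utility, we construct instances on which HCCT loses at least $1/2$ per client while another partition loses at most $N^{-c}$ per client. Against partitions into $K$ groups, we show that the worst-case ratio of losses is
$$\exp\Big(\Theta\big(\min\{\sqrt{\ln N\ln K},\ \ln(N/K)\}\big)\Big)$$
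whenever $e^{\sqrt{\ln N}}\le K\le N/C$. Merging by Ward's Euclidean rule achieves ratio $(2\ln N/\ln K)^{O(\ln K)}$ for the same loss, which is polynomially better when $K$ is a small fixed power of $N$. The results are asymptotic: $c$ and $C$ are absolute constants, and our $c>0$ is very small.

## 1 Introduction

An organization that joins an FL system gains access to more data, but its model may suffer if those data differ from its own. Deciding who should train with whom is therefore a basic design question in cross-silo FL.

Sun, Kountouris and Zhang [1] turn this question into a utility maximization problem over partitions of the clients. Their hierarchical clustering-based collaborative training (HCCT) scheme repeatedly performs the most beneficial merge and stops when no merge helps. The number of groups is thus chosen automatically. They give no guarantee on the quality of the resulting partition.

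Greedy merging is known to fail for $k$-means when the number of clusters is prescribed [2]. HCCT could plausibly escape this failure, because it is never forced to make an expensive merge. A bad instance must induce it to mix dissimilar clients while very many groups remain, although a good partition with far fewer groups exists.

We show that such instances exist. All our results concern one partition step, with equal data sizes and updates of equal norm.

- We construct instances in dimension $O(\log N)$ on which the loss of HCCT exceeds the optimum by a factor $N^{\Omega(1)}$. No tie-breaking or stopping rule avoids this.
- We determine the logarithm of the worst-case ratio against $K$-group partitions up to a constant factor, for $e^{\sqrt{\ln N}}\le K\le N/C$. For $K=N^\kappa$ with fixed $0<\kappa<1$, the ratio is $N^{\Theta(\sqrt\kappa(1-\kappa))}$.
- We show that the square root comes from the cosine merge rule. The best level of Ward's hierarchy has ratio $N^{O(\kappa\ln(2/\kappa))}$ for the same loss.

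**Organization.** Section 2 reviews earlier work, and Section 3 gives the model and an example. Section 4 states the main results. Section 5 describes the construction, Section 6 analyzes it, and Section 7 concludes. Deferred proofs are in the appendices.

## 2 Related Works

**Client grouping in FL.** Clustered FL groups clients by their losses [3] or by the cosine similarity of their gradients [4]. Werner *et al.* [5] give small examples on which such methods miscluster. Donahue and Kleinberg [6] find optimal coalitions for mean estimation when clients differ, a priori, only in sample size. None of these works bounds the approximation ratio for the utility of [1].

**Agglomerative clustering.** In our setting, the objective of [1] is spherical $k$-means with a price per cluster, as in the spherical version [7] of DP-means [8]. Its greedy merge rule was used for documents by Zhao and Karypis [9].

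The closest theoretical work is by Großwendt, Röglin and Schmidt [2]. They prove a lower bound of $\Omega((3/2)^d)$ for Ward's method [10] with $k=2^d$ prescribed clusters in $\mathbb R^d$. Their instance has only $2k$ distinct locations. With a price per cluster, keeping all locations apart costs at most twice as much as any $k$-clustering, so that gap disappears. We know of no earlier polynomial lower bound for either merge rule with automatic stopping.

**Tools.** Our upper bound uses Maurey's sampling argument [11]. Lemmas 1 and 2 adapt the classical reducibility argument for reciprocal nearest neighbors [12]. Lemma 5 rests on the principle that a martingale is drawn to a point when its radial variance exceeds its transverse variance [13], [14].

## 3 Preliminaries

### 3.1 Client Utility and HCCT

Each client $i$ holds $D$ samples and reports a unit vector $g_i$. For a group $\mathcal A$, put $S_{\mathcal A}=\sum_{i\in\mathcal A}g_i$ and $\mu_{\mathcal A}=S_{\mathcal A}/|\mathcal A|$. The utility that [1] assigns to $i\in\mathcal A$ is
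$$U_i=-\frac{\alpha}{D|\mathcal A|}+\cos(g_i,S_{\mathcal A})+\beta .$$
Here $\alpha>0$ is a trade-off constant, $\beta$ is an arbitrary offset, and we take the cosine with the zero vector to be $0$. With $\lambda=\alpha/D$, the *loss* of a partition $\Pi$ is
$$\mathcal L(\Pi)=\sum_i(1+\beta-U_i)=\lambda|\Pi|+\sum_{\mathcal A\in\Pi}W(\mathcal A),\qquad W(\mathcal A)=|\mathcal A|-\|S_{\mathcal A}\|.$$
The $k$-means cost $\Delta(\mathcal A)=\sum_{i\in\mathcal A}\|g_i-\mu_{\mathcal A}\|^2=|\mathcal A|(1-\|\mu_{\mathcal A}\|^2)$ satisfies
$$W(\mathcal A)\le\Delta(\mathcal A)\le2W(\mathcal A).\tag{1}$$

Write $\hat x=x/\|x\|$ for the direction of $x\ne0$. Merging $\mathcal A$ and $\mathcal B$ has benefit $\lambda-d(S_{\mathcal A},S_{\mathcal B})$, where the *merge cost* is
$$d(x,y)=\|x\|+\|y\|-\|x+y\|=\frac{\|x\|\,\|y\|\,\|\hat x-\hat y\|^2}{\|x\|+\|y\|+\|x+y\|}.\tag{2}$$
HCCT starts from singletons and merges a cheapest pair as long as its cost is below $\lambda$. We denote its output by $\Pi_H$. (The pseudocode of [1] first tests the stopping rule after one merge. We follow its text, which allows no merge without benefit.)

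Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2 Motivating Example

Suppose that each update is one of $K$ orthonormal prototypes. Consider groups of $n$ clients, each mixing $q\ge4$ prototypes equally, with any two groups sharing at most $q/2$ prototypes. For fixed $q$ there can be $K^{\Omega(q)}$ such groups.

Merging two of them raises the $k$-means cost by at most $n/q$, but has merge cost at least $(2-\sqrt3)n/\sqrt q$. For $\lambda=n/(4\sqrt q)$, HCCT would therefore stop at this partition and lose at least $1/2$ per client. Grouping by prototype loses only $K\lambda$ in total.

HCCT never reaches this partition, because it merges identical clients first. Our task is to place the clients close to a small set of prototypes so that every greedy choice leads toward a partition of this kind.

## 4 Problem Formulation and Main Results

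Let $R(N,K)$ be the supremum of $\mathcal L(\Pi_H)/\mathcal L(\Pi)$ over all instances with at most $N$ clients, all dimensions, all $\lambda>0$, all runs of HCCT, and all partitions $\Pi$ with exactly $K$ groups. Define $R_{\rm Ward}(N,K)$ likewise, replacing $\Pi_H$ by the level of least loss in Ward's hierarchy. That hierarchy always performs the merge that increases $\sum\Delta$ least. Put
$$h(N,K)=\min\{\sqrt{\ln N\ln K},\ \ln(N/K)\}.$$

**Theorem 1.** *For $2\le K\le N$,*
$$R(N,K)\le e^{C\,h(N,K)}\qquad\text{and}\qquad R_{\rm Ward}(N,K)\le\Big(\frac{2\ln N}{\ln K}\Big)^{C\ln K}.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *For $e^{\sqrt{\ln N}}\le K\le N/C$, we have $R(N,K)\ge e^{c\,h(N,K)}$.*

**Corollary 1.** *For every large $N$, there are $\lambda>0$ and an instance with at most $N$ clients in dimension $O(\log N)$ on which every run of HCCT loses at least $1/2$ per client, while some partition loses at most $N^{-c}$ per client.*

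Both statements are proved in Section 6.

**Remark 1.** By Lemma 1 below, $\Pi_H$ is the best level of the full greedy hierarchy, so stopping elsewhere does not help. The gap is nevertheless avoidable in polynomial time. By (1), running a constant-factor $k$-means algorithm [15] for every $k$ and keeping the best result approximates $\mathcal L$ within a constant factor.

**Remark 2.** The loss can represent actual test error. Let the samples of client $i$ be independent, with mean $-g_i$ and total variance $\alpha$, and let each group output its pooled sample mean. The total expected excess squared error is $\lambda|\Pi|+\sum\Delta(\mathcal A)$, which lies between $\mathcal L$ and $2\mathcal L$. The population gradients at the origin are proportional to the $g_i$. Our bounds thus apply to this error, up to a factor of two, when HCCT is given exact gradients.

## 5 Construction of Hard Instances

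We start from the sums of the final groups and split them repeatedly, arranging that HCCT undoes every split. The splits steer almost all of the mass toward a small set of directions. The absolute constants $\delta_0,\theta,A,\gamma,\Lambda,\ell,q_0$ below are fixed in this order.

### 5.1 Running HCCT Backwards

HCCT acts on the *family* of group sums. A pair $x,y$ in a family is *isolated* if $d(x,y)<\lambda$ and $d(x,y)<\min\{d(x,z),d(y,z)\}$ for every other member $z$. A *legal step* replaces some members, each by two vectors that sum to it, so that every new pair is isolated in the new family.

**Lemma 1.** *If $d(x,y)\le t=\min\{d(x,z),d(y,z)\}$, then $d(x+y,z)\ge t$. Consequently, $\Pi_H$ has the least loss among the partitions obtained by merging cheapest pairs until one group remains.*

**Lemma 2.** *Suppose that all merge costs in $\mathcal F$ exceed $\lambda$ and that $\mathcal F'$ arises from $\mathcal F$ by legal steps. Then every run of HCCT on $\mathcal F'$ ends at $\mathcal F$.*

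The proofs are in Appendix A. Until the final rescaling we take $\lambda=1/2$.

### 5.2 Moves and Rounds

A *move* at $S\ne0$ is a complete binary tree whose nodes at level $j$ are vectors $2^{-j}(S+X)$. The *displacement* $X$ is zero at level $0$. The two children of a node are obtained by adding a *step* to its displacement and by subtracting that step. Every node is thus the sum of its children.

A move has an *amplitude* $\eta$, a *control* vector $U$, and a *frame*, which is an orthonormal system orthogonal to $S$ and $U$. Its *scale* is $\eta/\|S\|$. We write $X^\perp$ for the component of $X$ orthogonal to $S$, and $\zeta$ for its component in the span of the frame. The steps leading to level $j$ will all have components orthogonal to $S$ of the same length $\sigma_j$.

Every move begins with a *ramp* of $T\ge100$ levels. There, each node uses its own frame vector, multiplied by $\sigma_j=1.01^{(j-T)/2}\eta$. The move then ends in one of two ways.

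- **Simple move.** We require $\|U^\perp\|\le\eta/4$. There is one more level, with step $U+(\eta/4)e$ for a new frame vector $e$.
- **Lattice move.** We require $U\perp S$ and $\|U\|=\eta$. There are $10^5$ *stages* of ten levels each. A node that begins a stage takes the *spacer* step $(\eta/3)\sqrt{1.6}\,e$, with its own new frame vector $e$. Each of its two children receives nine new frame vectors, and in their span we choose $\nu_1,\dots,\nu_9$ with
$$\langle\nu_i,\nu_k\rangle=(1+\epsilon_i)\mathbf 1_{i=k}-0.1,\qquad\epsilon_i=(9-i)/1000.$$
This matrix is positive definite. At the $i$-th of the nine remaining levels, the whole subtree of that child uses the step $(\sqrt{1.1}\,U+\eta\nu_i)/3$.

The nine steps are close to a basis of the root lattice $A_9$. They keep the nodes apart while putting more than half of the variance along $U$.

**Lemma 3.** *The following hold, with all constants independent of $T$.*

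*(a) At levels $j\ge100$, $\|\zeta\|\ge7\sigma_j$. In the ramp, $\|\zeta\|\le11\sigma_j$. Throughout a simple move, $\|\zeta\|\le11\eta$. After the ramp, $\eta/4\le\sigma_j\le\eta/2$.*

*(b) Throughout a lattice move, $\|X\|\le C\eta$. A uniformly random leaf has $X=\xi U+\zeta$, with $\mathbb E\xi=0$, $\mathbb E\xi^2\ge1$ and $\mathbb E\|\zeta\|^2\le0.99\,\eta^2\,\mathbb E\xi^2$.*

*(c) There is $\delta_0\in(0,0.1)$ with the following property. Call a move* small *if $\|X\|\le\delta_0\|S\|$ at all its nodes. In a small move, distinct nodes at level $j$ have directions at least $\sigma_j/\|S\|$ apart. Siblings $u,u'$ at that level satisfy $d(u,u')\le1.1\|u\|\sigma_j^2/\|S\|^2$, and $d(u,u')<d(u,v)$ for every other node $v$ at that level.*

We start from unit vectors and proceed in *rounds* $k=0,1,\dots$. In each round, every member either makes a small move and is replaced by its leaves, or is *idle* from then on. The ramp length of the move at $S$ is chosen so that the total depth $\ell_S$ satisfies
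$$2^{-\ell_S}\|S\|\in[1,2)\cdot2^{-\ell(k+1)}.$$
By induction, the members that move in round $k$ have norms in $[0.9,2.2]\cdot2^{-\ell k}$, idle members have norms at least $0.9\cdot2^{-\ell k}$, and $|\ell_S-\ell|\le1$.

**Lemma 4.** *For every $\Lambda\ge1$ there is $\ell$ such that the following holds. Suppose that, in some round,*

*(i) the move at each $S$ has scale at most $4\Lambda\|\hat S-\hat S'\|$ for every other member $S'$, and*

*(ii) each node $u$ at a level $j\ge100$ of the move at $S$ satisfies*
$$\|\hat u-\hat v\|\ge3\sigma_j/\|S\|\tag{3}$$
*for every $v$ that is idle or is a node of another move of the round.*

*Then the round is a sequence of legal steps. Moreover, the direction of each leaf of a move of scale $\delta$ is at least $\delta/4$ from that of every other member of the new family.*

Lemmas 3 and 4 are proved in Appendix C.

We obtain (3) from random frames. If $\zeta$ is uniform on a sphere about the origin in a subspace of dimension $M\ge3$, and $x,v$ are fixed, then
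$$\Pr\big[\operatorname{dist}(x+\zeta,\mathbb Rv)<\|\zeta\|/2\big]\le2^{2-M}.\tag{4}$$
Indeed, this event forces more than $3/4$ of $\|\zeta\|^2$ to lie in a fixed plane of the subspace containing the projections of $x$ and $v$. That fraction has the $\mathrm{Beta}(1,M/2-1)$ distribution.

### 5.3 Centers and Phases

Let $q$ be a power of four and let $b\ge q\ge q_0$ be an integer. Let $\gamma$ be a small power of $1/2$, and put $Q=40\sqrt q/\gamma^4$. We work in an orthogonal sum $H\oplus F$, where
$$H=H_1\oplus\dots\oplus H_q,\qquad\dim H_i=b,\qquad\dim F=2^{\ell+2}Q.$$
Let $V$ be a union of $\gamma$-nets of the unit spheres of the $H_i$. For each $v\in V$, take a symmetric $\gamma2^{-Q}$-net of the unit sphere of $F+\mathbb Rv$. The union $Z$ of these nets is the set of *centers*. The standard volume bound for nets gives
$$|Z|\le2q(3/\gamma)^b(3\cdot2^Q/\gamma)^{\dim F+1}\le e^{C(b+q)}\le e^{C_1b}.\tag{5}$$

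With $s=1/200$, define
$$\rho(x)=\min_{z\in Z}\operatorname{dist}(x,\mathbb Rz),\qquad r(x)=\rho(x)/\|x\|,\qquad\phi(x)=\|x\|\,r(x)^s.$$
A *phase* at $S$ splits $S$ into pieces of smaller total potential $\phi$. We describe phases for $\|S\|=1$ and extend them by homogeneity. A node $j$ levels below $S$ is written $2^{-j}Y$. The total potential of the pieces is then $\mathbb E\phi(Y)$, where $Y$ ends a path chosen by fair signs.

**Attraction phase.** This is used when $r(S)\le\theta$. Let $z$ attain $\rho(S)$. The phase is one lattice move of amplitude $\theta r(S)$, with control in the plane of $S$ and $z$. Its frame is uniformly random in $H\cap\{S,z\}^\perp$.

**Lemma 5.** *For sufficiently small $\theta$ and every frame, this move is small, every leaf has $r(S)/2\le r(Y)\le2r(S)$, and $\mathbb E\phi(Y)\le(1-c)\phi(S)$.*

**Draining phase.** This is used when $r(S)>\theta$. It lasts $Q$ rounds and consists of simple moves. It sends the components of $S$, a little at a time, onto rare branches that point almost along a center. Its length $O(\sqrt q)$ is the source of the square root in Theorem 2.

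*Decomposition.* Write $S=f_0+\sum_i\pi_ix_i$, with $f_0\in F$, unit vectors $x_i\in H_i$ and $\pi_i\ge0$. Choose $v_i\in V\cap H_i$ within $\gamma$ of $x_i$. Form a list containing $\lfloor\pi_i\sqrt q/\gamma\rfloor$ consecutive copies of each $v_i$. Since $\sum\pi_i\le\sqrt q$, we can pad it with zeros to length $q/\gamma$. Its mean $\bar v$ satisfies
$$S=f_0+\sqrt q\,\bar v+e_0,\qquad\|e_0\|\le2\gamma,\qquad\|\sqrt q\,\bar v\|\le1.$$
Make $\sqrt q/\gamma$ numbered copies of the list, called *packets*. The *value* of a packet is $\gamma$ times its mean. *Halving* a packet keeps its odd positions for the sign $+$ and its even positions for the sign $-$. A packet of length one is *finished*.

*First move.* This move has control $0$, amplitude $A\gamma$, and a uniformly random frame in $H\cap\{S,v_1,\dots,v_q\}^\perp$. Its leaves have $Y=S+\tau$, where the *tag* $\tau$ satisfies $7A\gamma\le\|\tau\|\le11A\gamma$.

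*Later moves.* We maintain a decomposition
$$Y=\tau+e_0+y+w+f.$$
Here $y$ is the total value of the unfinished packets, $w$ is a multiple of one $v_i$, and $f\in F$. Initially $w=0$ and $f=f_0$. The move at $Y$ has amplitude $24\gamma$, a frame in $F\cap f^\perp$, and control
$$U=\gamma f+\begin{cases}\gamma w,&\|w\|>\gamma,\\ w,&0<\|w\|\le\gamma,\\ y^*,&w=0.\end{cases}$$
The last case is a *feeding move*. The $k$-th feeding move halves all unfinished packets numbered at most $k$, using the sign of its last level. The vector $\pm y^*$ is the resulting change in their total value. At most one packet finishes, and its value passes from $y$ to $w$. In the other two cases, $w$ becomes $(1\pm\gamma)w$ or $w\pm w$. In all cases, $f$ becomes $(1\pm\gamma)f+\zeta$.

**Lemma 6.** *Let $A=100/\delta_0$ and let $\gamma$ be sufficiently small. For every choice of frames, these are well-defined small simple moves, $\rho(Y)\le3$ at the end of the phase, and $\mathbb E\phi(Y)\le\theta^s/2$.*

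Lemmas 5 and 6 are proved in Appendix D.

*Frames of the later moves.* We draw these uniformly and condition on the following event, where $P_F$ is the projection onto $F$. For each node of a later move, and each node $v$ of another move in the same phase and round,
$$\operatorname{dist}\big(P_F(Y+X),\ \mathbb R\,P_Fv\big)\ge\|\zeta\|/2.\tag{6}$$
There are at most $2^{2(\ell+1)Q+2}$ such pairs, and by (4) each fails with probability at most $2^{3-\dim F}$. Hence the event has positive probability.

The tag has a fixed length and is orthogonal to all the other terms. Therefore the other terms, the depths of the moves and the event (6) do not depend on the first frame.

## 6 Analysis of the Construction

**Proposition 1.** *There are constants $c,C_1,C_2>0$ and a power of four $q_0$ with the following property. Let $q$ be a power of four, and let $b\ge q\ge q_0$, $t\ge1$ and $K\in[te^{C_1b},2te^{C_1b}]$ be integers. Then there is an instance with $N_0\le te^{C_2qb}$ clients in dimension $O(tqb)$ such that every run of HCCT has loss at least $N_0/2$, while some $K$-group partition has loss at most $\frac12N_0e^{-c\sqrt q\,b}$.*

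*Proof.* **Building the forest.** Choose $m=\lfloor2^{c_1qb}\rfloor$ unit vectors in $H$ with pairwise inner products at most $0.1$. Random vectors show that this is possible for a small constant $c_1\le1/20$. These *roots* have pairwise merge costs at least $2-\sqrt{2.2}>1/2$.

Apply a draining phase to each root. Continue on each piece with the phase selected by its value of $r$. A piece becomes idle after $J=\lfloor c_2\sqrt q\,b\rfloor$ phases. This takes at most $n=JQ$ rounds, and we choose $c_2$ so that $(\ell+1)n+1\le qb/20$. By Lemmas 5 and 6, the terminal vectors satisfy
$$\sum\phi(S)\le m(1-c)^J.\tag{7}$$

**Separating the phases.** Index nodes by their root and sign sequence. There are at most $2^{qb/10}$ indices. For large $q_0$ we also have $|Z|\le2^{qb/10}$, and each random frame in $H$ is drawn from a subspace of dimension at least $qb/2$, which is large enough to contain it.

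Consider a node $u$ of some phase. Let $v$ be a center, an idle member, or a node of another phase in the same round. Then $v$ does not depend on the first frame of the phase of $u$. The node $u$ depends on that frame only through one uniformly distributed term, which is $\zeta$ in the first move and $\tau$ in later moves. The probability that the event in (4) occurs for some such pair is therefore at most $2^{1+qb/5}\,2^{2-qb/2}<1$. Fix frames for which it never occurs.

For a node at level $j\ge100$ of a first move, normalized by $\|S\|=1$, we obtain $\|\hat u-\hat v\|\ge3.5\sigma_j/1.1\ge3\sigma_j$. For a node of a later move at $Y$, we obtain
$$\|\hat u-\hat v\|\ge\frac{3.5A\gamma}{1.1\|Y\|}\ge\frac{3\cdot24\gamma}{\|Y\|}.$$
Within one draining phase, (6) and Lemma 3(a) give (3). Thus condition (ii) of Lemma 4 holds in every round. Taking $v\in Z$ also gives $\rho(Y)\ge3A\gamma$ at the end of each draining phase.

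**Legality.** Consecutive moves on a path have scales within a constant factor $\Lambda$ of each other, where $\Lambda$ does not depend on $\ell$, $q$ or $b$. Inside a draining phase this is immediate from the amplitudes and smallness. At a boundary between phases, both scales are comparable to the value of $r$ there:

- An attraction move has scale $\theta r$ and changes $r$ by a factor of at most two.
- A draining phase that does not start at a root begins with scale $A\gamma$ and $r\in(\theta,1]$.
- A draining phase ends with scale comparable to $1/\|Y\|$, and $3A\gamma/\|Y\|\le r(Y)\le3/\|Y\|$.

Choose $\ell$ by Lemma 4. Condition (i) holds at the roots, and the last conclusion of that lemma carries it from each round to the next. Hence the whole construction consists of legal steps.

Now take $t$ copies in orthogonal subspaces and perform their steps simultaneously. Vectors in different copies satisfy (3), so the steps remain legal. Roots in different copies have merge cost $2-\sqrt2>1/2$.

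**Creating the clients.** Put $\varepsilon=e^{-Cn}$ with $C$ large. By the bounds on norms and scales, all terminal vectors have norms in $[\varepsilon,2.2]$, and their directions are pairwise at least $\varepsilon$ apart. Also, each root has at most $1/\varepsilon$ terminal descendants, and $(1-c)^J\ge\varepsilon$.

Multiply all vectors by $\Gamma=100/\varepsilon^3$ and set $\lambda=\Gamma/2$. For a terminal vector $\Gamma S$, let $k=\lfloor\Gamma\|S\|/2\rfloor+1\ge50/\varepsilon^2$. Choose distinct unit vectors $g_\pm$ with $k(g_++g_-)=\Gamma S$, and create $k$ clients with each of these two updates.

We have $d(kg_+,kg_-)\le2$ and $\|g_\pm-\hat S\|\le\sqrt{2/k}\le\varepsilon/5$. By (2), bundles $kg_\pm$ from different terminal vectors have merge cost at least $\frac14(50/\varepsilon^2)(0.6\varepsilon)^2>2$. So splitting into bundles is one more legal step.

HCCT first merges identical clients, since exactly these merges cost zero. By Lemma 2, it then ends at the $tm$ roots. The number of clients satisfies
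$$tm\Gamma\le N_0\le tm(2.2\Gamma+2)/\varepsilon\le te^{C_2qb}.$$

**Comparing the losses.** HCCT has loss $N_0-tm\Gamma+tm\Gamma/2\ge N_0/2$.

For comparison, assign the clients of each terminal vector $\Gamma S$ to a center $z$ of its copy with $\langle\hat S,z\rangle=\sqrt{1-r(S)^2}$. These clients satisfy
$$\sum_i(1-\langle g_i,z\rangle)\le2+\Gamma\|S\|r(S)^2\le2+\Gamma\phi(S).$$
Grouping by center gives at most $t|Z|\le K$ groups, with $\sum W\le2tm\Gamma(1-c)^J$ by (7). Split them further into exactly $K$ groups, which cannot increase $\sum W$. For large $q_0$, the resulting loss is at most
$$N_0\big(e^{C_1b}/m+2(1-c)^J\big)\le\tfrac12N_0e^{-c\sqrt q\,b}.\qquad∎$$

*Proof of Theorem 2.* Put $k=\ln K$ and $x=\ln(N/K)$. Then $x\le k^2$, and both numbers are large if the constant $C$ in the theorem is large. Let
$$b=\Big\lfloor\frac{\min\{k,x\}}{\max\{C_1,C_2q_0\}}\Big\rfloor,\qquad t=\lfloor Ke^{-C_1b}\rfloor,$$
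and let $q$ be the largest power of four not exceeding $\min\{b,x/(C_2b)\}$. Proposition 1 applies, and $N_0\le Ke^x=N$. Moreover,
$$\sqrt q\,b\ge\tfrac12\min\{b^{3/2},\sqrt{xb/C_2}\}.$$
If $x\le k$, this is at least $cx$. If $x>k$, it is at least $c\sqrt{xk}$, and $x\ge\frac12\ln N$. In both cases $\sqrt q\,b\ge c\,h(N,K)$. ∎

*Proof of Corollary 1.* Apply Proposition 1 with $q=q_0$, $t=1$, $b=\lfloor\ln N/(C_2q_0)\rfloor$ and $K=\lceil e^{C_1b}\rceil$. ∎

## 7 Conclusions

Choosing the number of groups automatically does not protect HCCT from a polynomial loss, even with equal data sizes and update norms. In that setting, we determined the exponent of its worst-case ratio up to a constant factor for $e^{\sqrt{\ln N}}\le K\le N/C$. When $K$ is a small power of $N$, Ward's rule has a better worst-case guarantee for the cosine utility than the cosine rule itself.

Our constants are far too extreme to predict behavior with tens of clients, and we have not studied repeated partitioning over many epochs. The sharp constant in the exponent and the range $K<e^{\sqrt{\ln N}}$ remain open.

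## References

[1] Y. Sun, M. Kountouris, and J. Zhang, "How to collaborate: Towards maximizing the generalization performance in cross-silo federated learning," arXiv:2401.13236, 2024.

[2] A. Großwendt, H. Röglin, and M. Schmidt, "Analysis of Ward's method," in *Proc. SODA*, 2019, arXiv:1907.05094.

[3] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," arXiv:2006.04088, 2020.

[4] F. Sattler, K.-R. Müller, and W. Samek, "Clustered federated learning: Model-agnostic distributed multi-task optimization under privacy constraints," arXiv:1910.01991, 2019.

[5] M. Werner *et al.*, "Provably personalized and robust federated learning," arXiv:2306.08393, 2023.

[6] K. Donahue and J. Kleinberg, "Optimality and stability in federated learning: A game-theoretic approach," in *Proc. NeurIPS*, 2021.

[7] J. Straub, T. Campbell, J. P. How, and J. W. Fisher III, "Small-variance nonparametric clustering on the hypersphere," in *Proc. CVPR*, 2015.

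[8] B. Kulis and M. I. Jordan, "Revisiting k-means: New algorithms via Bayesian nonparametrics," in *Proc. ICML*, 2012.

[9] Y. Zhao and G. Karypis, "Evaluation of hierarchical clustering algorithms for document datasets," in *Proc. CIKM*, 2002.

[10] J. H. Ward, Jr., "Hierarchical grouping to optimize an objective function," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[12] F. Murtagh, "A survey of recent advances in hierarchical clustering algorithms," *Comput. J.*, vol. 26, 1983.

[13] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960.

[14] N. Georgiou, M. V. Menshikov, A. Mijatović, and A. R. Wade, "Anomalous recurrence properties of many-dimensional zero-drift random walks," *Adv. Appl. Probab.*, vol. 48(A), 2016.

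[15] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward, "Better guarantees for k-means and Euclidean k-median by primal-dual algorithms," in *Proc. FOCS*, 2017.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** We may assume $t>0$. Let $a_1,a_2,a_3,p$ be the norms of $x,y,z,x+y$. A merge cost is at most twice the smaller norm, so every $a_i\ge t/2$. Squaring $\|x+z\|\le a_1+a_3-t$ gives
$$\langle x,z\rangle\le(a_1-t)(a_3-t)-t^2/2,\tag{8}$$
and likewise for $y$. Put $e=t-d(x,y)\in[0,t]$. Adding the two inequalities gives
$$\langle x+y,z\rangle\le(p-t-e)(a_3-t)-t^2\le(p-t)(a_3-t)-t^2/2.$$
This says that $\|x+y+z\|^2\le(p+a_3-t)^2$.

It remains to check that $p+a_3\ge t$. If $a_3<t$, then (8) and $a_1\ge t/2$ give $\langle x,z\rangle\le-ta_3/2$. The same holds for $y$, so $p\ge t$.

It follows that successive cheapest merges have nondecreasing costs. Each merge changes the loss by its cost minus $\lambda$, so HCCT stops at a best level. ∎

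**Lemma 2.** By Lemma 1, merging one isolated pair leaves the other isolated pairs isolated. It therefore suffices to show that replacing one isolated pair $x,y$ by $x+y$ preserves the output of any given run.

Until the run merges $x$ with $y$, Lemma 1 keeps this pair isolated. Hence neither vector merges with a third, and the run cannot stop. During this period, Lemma 1 also gives $d(x+y,z)>d(x,y)$ for every other current member $z$. Each earlier merge costs at most $d(x,y)$, so it is still a cheapest merge after the replacement. Deleting the merge of $x$ and $y$ thus gives a run on the smaller family with the same output. ∎

## Appendix B: Proof of Theorem 1

HCCT starts with loss at most $N\lambda$, and $\mathcal L(\Pi)\ge K\lambda$. Hence $R(N,K)\le N/K$.

For the other bounds, let $z_i$ be the direction of the sum of the group of $i$ in $\Pi$. If that sum vanishes, use any unit vector for the group. With $E=\sum_{\mathcal A\in\Pi}W(\mathcal A)$, we have $\sum_i\|g_i-z_i\|^2=2E$.

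**Finding two close groups.** Consider any partition into $m>K^2$ groups, and put
$$\Psi=\sum_{\mathcal A}W(\mathcal A)+E\log_2N,\qquad q=\lceil\log_Km\rceil-2.$$
Then $\frac13\log_Km\le q\le\log_2N$ and $2K^q<m$.

In each group $\mathcal A$, sample $q$ clients independently and uniformly, and let $y_{\mathcal A}$ be the mean of their $z_i$. Comparing with the mean of their $g_i$ gives
$$\mathbb E\,|\mathcal A|\,\|\mu_{\mathcal A}-y_{\mathcal A}\|^2\le\frac{2\Delta(\mathcal A)}q+2\sum_{i\in\mathcal A}\|g_i-z_i\|^2.$$
By (1), we can fix samples with $\sum_{\mathcal A}|\mathcal A|\|\mu_{\mathcal A}-y_{\mathcal A}\|^2\le4\Psi/q$. At least $m/2$ groups then satisfy both
$$|\mathcal A|\,\|\mu_{\mathcal A}-y_{\mathcal A}\|^2\le\frac{16\Psi}{qm}\qquad\text{and}\qquad W(\mathcal A)\le\frac{4\Psi}m.$$
The vector $y_{\mathcal A}$ takes at most $K^q<m/2$ values, so two of these groups share it. Call them $\mathcal A$ and $\mathcal B$, with $|\mathcal A|\le|\mathcal B|$. Then $x=\|\mu_{\mathcal A}-\mu_{\mathcal B}\|$ satisfies
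$$|\mathcal A|\,x^2\le\frac{64\Psi}{qm}.\tag{9}$$

**The cosine rule.** If either sum vanishes, the merge cost is zero. Otherwise, projecting onto $\hat S_{\mathcal B}$ and using $\|\hat S_{\mathcal A}-\hat S_{\mathcal B}\|\le2\min\{1,x/\|\mu_{\mathcal A}\|\}$ gives
$$d(S_{\mathcal A},S_{\mathcal B})\le\tfrac12\|S_{\mathcal A}\|\,\|\hat S_{\mathcal A}-\hat S_{\mathcal B}\|^2\le2|\mathcal A|\min\{x,\ x^2/\|\mu_{\mathcal A}\|\}.$$
If $\|\mu_{\mathcal A}\|\ge1/2$, this is at most $256\Psi/(qm)$. If not, then $|\mathcal A|\le2W(\mathcal A)\le8\Psi/m$, and it is at most $46\Psi/(m\sqrt q)$. So a cheapest merge multiplies $\Psi$ by at most $1+256/(m\sqrt q)$.

Initially $\Psi=E\log_2N$, and
$$\sum_{K^2<m\le N}\frac1{m\sqrt q}\le2\sqrt{3\ln K\ln N}.$$
The first level of the hierarchy with at most $K^2$ groups therefore has loss at most
$$K^2\lambda+E\log_2N\cdot e^{C\sqrt{\ln K\ln N}}\le\mathcal L(\Pi)\,e^{C\sqrt{\ln K\ln N}}.$$
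By Lemma 1, $\Pi_H$ is at least as good.

**Ward's rule.** Put $\Psi'=\sum\Delta(\mathcal A)+E\log_2N\ge\Psi$. Merging the pair in (9) increases $\sum\Delta$ by at most $|\mathcal A|x^2$. Hence Ward's merge multiplies $\Psi'$ by at most $1+64/(qm)$. Since
$$\sum_{K^2<m\le N}\frac1{qm}\le3\ln K\,\ln\frac{\ln N}{\ln K},$$
some level has loss at most $K^2\lambda+E\log_2N\,(\ln N/\ln K)^{192\ln K}$. This implies the stated bound. ∎

## Appendix C: Proofs of Lemmas 3 and 4

**Lemma 3.** In the ramp, $\|\zeta\|^2=101(1-1.01^{-j})\sigma_j^2$. Later steps are orthogonal to the frame vectors of the ramp. In units of $\eta/3$, a spacer has squared length $1.6$, and the nine lattice steps have Gram matrix $(1+\epsilon_i)\mathbf 1_{i=k}+1$. This gives (a).

For (b), only $10^6$ levels follow the ramp, so $\|X\|\le C\eta$. Martingale increments are orthogonal and $1.6+\sum\|\nu_i\|^2=9.736$. Therefore
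$$\mathbb E\xi^2=1.1\cdot10^5,\qquad\mathbb E\|\zeta\|^2/\eta^2\le101+9.736\cdot10^5/9<0.99\,\mathbb E\xi^2.$$

For (c), measure distances between the vectors $X^\perp$. Siblings at level $j$ are at distance $2\sigma_j$. We claim that all other pairs at that level are at distance at least $(2+c)\sigma_j$.

In the ramp, paths that part at level $i<j$ have squared distance
$$4\sigma_i^2+2\sum_{i<k\le j}\sigma_k^2\ge4\sigma_{j-1}^2+2\sigma_j^2\ge5\sigma_j^2.$$
After the ramp, paths that parted within it are at distance at least $2\eta\ge4\sigma_j$.

The remaining pairs belong to a lattice move, and we use units of $\eta/3$. If $x\in\{0,\pm1\}^9$ has $k\ge1$ nonzero entries, then $\|\sum x_i\nu_i\|^2\ge k-k^2/10\ge0.9$. At a spacer level, the squared distance is thus at least $4(0.9)+2(1.6)=6.8$, against $6.4$ for siblings. At the $i$-th lattice level of a stage, siblings have squared distance $4(2+\epsilon_i)\le8.032$, and there are three cases.

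- The paths parted at a spacer. The squared distance is at least $4(1.6)+2(0.9)=8.2$.
- They parted at a lattice level of an earlier stage. It is at least $4(0.9)+2(1.6+0.9)=8.6$.
- They parted at an earlier lattice level of this stage. It equals $4\big[\sum_kx_k^2(1+\epsilon_k)+(\sum_kx_k)^2\big]$ for some $x\in\{0,\pm1\}^i$ with a nonzero entry before position $i$. This is at least $4(2+\epsilon_{i-1})$.

This proves the claim.

At level $j$ we have $\|X^\perp\|\le C\sigma_j$. In a small move, the direction of $S+X$ is therefore
$$\hat S+\big(X^\perp+O(\delta_0\sigma_j)\big)/\|S\|.$$
By (2), two nodes at the same level satisfy $d(u,v)=(1+O(\delta_0))\|u\|\|\hat u-\hat v\|^2/4$. Taking $\delta_0$ small proves (c). ∎

**Lemma 4.** At step $j$, create level $j$ of every move that has such a level.

We first check (3) for $j<100$. By (i), a large enough $\ell$ ensures $\sigma_j/\|S\|\le\|\hat S-\hat S'\|/25$ for all other members $S'$. By Lemma 3(a), the directions of the current descendants of $S$ and $S'$ have each moved by at most $\frac{11}{25}\|\hat S-\hat S'\|$. They are thus at least $\frac3{25}\|\hat S-\hat S'\|$ apart, which gives (3). For $j\ge100$, (3) is hypothesis (ii).

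In round $k$, a new node $u$ has norm at most $2.42\cdot2^{-\ell k-j}$, and every current member $v$ has norm at least $0.81\cdot2^{-\ell k-j}$. Hence $\|v\|\ge\|u\|/3$. For $v$ outside the move of $u$, (2) and (3) give
$$d(u,v)\ge\frac{\|u\|}8\|\hat u-\hat v\|^2\ge\frac98\,\|u\|\,\frac{\sigma_j^2}{\|S\|^2}.$$
By Lemma 3(c), this exceeds the cost of merging $u$ with its sibling. The same lemma handles $v$ inside the move. The sibling cost is below $1/2$ because $\sigma_j\le\delta_0\|S\|$. So every step is legal.

The last assertion follows from Lemma 3(c), from (3), and from $\sigma_j\ge\eta/4$ at the leaves. ∎

## Appendix D: Proofs of Lemmas 5 and 6

**Lemma 5.** Write $r=r(S)$. We have $\|X\|\le C\theta r$, and $\rho$ is $1$-Lipschitz. This gives the first two assertions.

Since $X\perp S$, a leaf has $\|Y\|=1+O(\theta^4)$. The frame is orthogonal to $S$ and $z$, so, up to the sign of $\xi$,
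$$\rho(Y)^2\le r^2\Big[\big(1+\theta\xi\sqrt{1-r^2}\big)^2+\theta^2\|\zeta\|^2/\eta^2\Big].$$
Taylor expansion, $r\le\theta$ and Lemma 3(b) give
$$\frac{\mathbb E\phi(Y)}{\phi(S)}\le1+\frac{s\theta^2}2\big(0.99-(1-s)\big)\mathbb E\xi^2+O(\theta^3).$$
Since $1-s=0.995$, this is below $1$ for a small fixed $\theta$. ∎

**Lemma 6.** In this proof, the constants $c$ and $C$ do not depend on $\gamma$.

*The moves are well defined and small.* Equal entries of a packet are consecutive, and distinct nonzero entries are orthonormal. Halving a packet of length $2^j$ therefore changes its value by at most $\gamma2^{-j/2}$. The unfinished packets in progress have distinct lengths, so
$$\|y^*\|\le\gamma\sum_{j\ge1}2^{-j/2}\le3\gamma,\qquad\|y\|\le1+\gamma\sum_{j\ge1}\sum_{i>j}2^{-i/2}\le1+6\gamma.$$
For small $\gamma$, it follows that $\|\tau+e_0+y\|\le2$. In all three cases $\|U-\gamma(w+f)\|\le3\gamma$, and hence $\|U-\gamma Y\|\le5\gamma$. Thus $\|U^\perp\|\le\eta/4$, as a simple move requires.

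The displacements of a later move are at most $\gamma\|Y\|+270\gamma$. This is at most $\delta_0\|Y\|$ for $\gamma\le\delta_0/2$, because $\|Y\|\ge\|\tau\|\ge7A\gamma$. The first move is small once $11A\gamma\le\delta_0$.

*Most paths finish all packets.* While $w\ne0$, we have $\|w\|\ge\gamma/2$, and each move multiplies $\|w\|^{1/2}$ by at most $1-\gamma^2/8$ in conditional expectation. Starting from $\|w\|=\gamma$, the probability that $w$ stays nonzero for $k$ moves is at most $\sqrt2(1-\gamma^2/8)^k$. The expected wait for the next feeding move is thus at most $12/\gamma^2$.

All packets finish within $\sqrt q/\gamma+\log_2(q/\gamma)\le3\sqrt q/\gamma$ feeding moves. This takes at most $39\sqrt q/\gamma^3$ moves in expectation. By Markov's inequality, $y=0$ at the end of the phase with probability at least $1-\gamma$.

At the end, $\|w+f\|\le1.1^Q+2\le2^Q$, so the choice of $Z$ gives $\rho(w+f)\le\gamma$. Hence $\rho(Y)\le3$ always, and $\rho(Y)\le(11A+3)\gamma$ when $y=0$. With $p=1-s/2$, we conclude that
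$$\mathbb E\rho(Y)^{2p}\le C\gamma.\tag{10}$$

*A moment of the norm stays bounded.* Let $G=1+\|w\|^2+\|f\|^2$, which is initially at most $2$. Let $x=\pm\gamma$ carry the last sign of a later move, and let $G'$ be the next value of $G$. The new $w$ either equals $(1+x)w$ or has norm at most $2\gamma$. Since $\zeta\perp f$ and $\|\zeta\|\le264\gamma$,
$$G'\le(1+x)^2G-2x+C\gamma^2.$$
Bound the concave function $t^{p/2}$ by its tangent at $(1+x)^2G$. This gives
$$(G')^{p/2}\le(1+x)^pG^{p/2}+\tfrac p2(1+x)^{p-2}G^{p/2-1}(C\gamma^2-2x).$$
Averaging over the sign and using $G\ge1$ yields
$$\mathbb E\big[(G')^{p/2}\mid\text{past}\big]\le(1-c\gamma^2)G^{p/2}+C\gamma^2.$$
By induction, $\mathbb EG^{p/2}\le C$ at all times. Since $\|Y\|\le2+\sqrt G$, we get $\mathbb E\|Y\|^p\le C$.

*Completing the proof.* Hölder's inequality and (10) give
$$\mathbb E\phi(Y)=\mathbb E\,\|Y\|^{1-s}\rho(Y)^s\le\big(\mathbb E\|Y\|^p\big)^{(1-s)/p}\big(\mathbb E\rho(Y)^{2p}\big)^{s/(2p)}\le C\gamma^{s/2}.$$
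This is at most $\theta^s/2$ for small $\gamma$. ∎
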